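# The Price of Anchoring: Tight Information Bounds for Aligning Two-Layer Networks in One Federated Round

Claude

*Autonomous unpublished manuscript*

## Abstract

Intermediate supervision and regularization (ISR) are meant to make federated clients learn compatible hidden layers. We determine how far any such mechanism can go in one averaging round. Our model is a two-layer teacher with $n$ Gaussian hidden units in dimension $d\ge n$. Each of a growing number of clients sees these units with Gaussian perturbations of bounded relative variance $h$, where $h\log n\to\infty$. The clients share an anchor carrying at most $(b+o(1))hn\log n$ nats about the teacher.

We prove that (i) for every local training rule and student width, under a norm budget, the averaged network misses at least a fraction $1-b-o(1)$ of the teacher's energy above Hermite degree two, and (ii) if clients reproduce their own units, drift contracts at best by the factor $1-\min(b,1)/(1+h)-o(1)$. When each client knows its own unordered units, we also prove that (iii) a cloud that knows the teacher attains both bounds, and (iv) drift can vanish with an uninformative anchor if instead $h\log n\to0$. Above this threshold, each aligned unit therefore costs $h\log n$ nats of shared information.

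## 1 Introduction

Edge systems often combine centralized learning (CL) in the cloud with federated learning (FL) on devices. The server averages parameters [2], so it needs different clients to store corresponding features in the same hidden position.

OmniISR, by Kou et al. [1], pursues this with label supervision and an entropy penalty on hidden layers. Its complexity analysis asserts that these terms multiply gradient heterogeneity by some $\kappa<1$, which decreases with their strength and tends to zero under perfect alignment. It also proposes a hybrid mode that brings in biased cloud data. We ask how much alignment the best possible local objective can deliver, and what the cloud adds. There are three obstacles.

**First, symmetry alone proves nothing.** Clients share an initialization and can agree on a rule for sorting their units. If their data distributions are identical, this aligns them perfectly.

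**Second, clients need not agree on an ordering.** A wide student can duplicate, mix or rescale units. A feature can survive averaging even if only a few clients store it in the same place.

**Third, the cloud can help in arbitrary ways.** It may supply data, a pretrained model or a purpose-built code.

We overcome these obstacles by showing that an accurate average implicitly gives names to the teacher's units, and that agreeing on names requires information. The contributions, under the assumptions of Section 3.3, are as follows.

- We bound the risk of the averaged network from below for all local rules and widths within a norm budget. The bound survives refitting the output layer within that budget.
- We find the optimal drift contraction for clients that reproduce their own units. Without an informative anchor it is $1-o(1)$.
- We match both bounds, including the leading constant, and show that $h\asymp1/\log n$ is the scale at which drift reduction stops being free.
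- We give an example where pure CL and one round of pure FL both have normalized risk at least $1-o(1)$, while one hybrid round has risk $o(1)$.

Our drift is measured on completed local updates, which are the pseudo-gradients that the server averages. The results limit what ISR can achieve through long local training. They do not contradict the small-step convergence bounds in [1], and they do not bound the number of rounds.

Section 2 discusses earlier work. Section 3 gives the model and results, and Section 4 concludes. All proofs are in the appendices.

## 2 Related Works

### 2.1 Intermediate Supervision and Neuron Alignment

Auxiliary hidden-layer losses were developed for centralized training [3], and [1] applies them against client drift. Matched averaging [4] aligns units at the server. Other methods modify the architecture to weaken permutation symmetry [5], [6], and Bürgin et al. [7] study when this makes neurons identifiable. Server-side matching and modified architectures lie outside our model.

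Shihab et al. [8] prove a symmetry obstruction for aligning unordered lists, in a model that excludes anchors and common seeds. We allow both. We know of no earlier tight bound on the shared information needed for weight averaging.

### 2.2 Common Randomness and Database Alignment

The closest mathematical work concerns extracting a common key from correlated sources [9]. Bogdanov and Mossel [10] used hypercontractivity to bound agreement without communication. Guruswami and Radhakrishnan [11] found the tradeoff with communication, and Ghazi and Jayram [12] gave explicit schemes.

For Gaussian correlation $\rho$, the classical ratio of secret key to communication is $\rho^2/(1-\rho^2)$. At $\rho^2=1/(1+h)$ this equals $1/h$, which explains our constant. Our upper bound adapts the threshold codebooks of these papers and the threshold matching of Dai, Cullina and Kiyavash [13].

Those results concern parties that output a key or compare two databases. Our hypothesis is only that an average of real parameters predicts well. The new step is to extract a partial key from that hypothesis, at any width and with no loss in the constant. Using reverse hypercontractivity to sharpen a converse follows an idea of Liu, van Handel and Verdú [14].

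## 3 Methodology

Logarithms are natural. For a matrix, $\|\cdot\|$ is the operator norm and $[W]$ is the unordered collection of its rows.

| Symbol | Meaning |
|---|---|
| $n,\ m,\ d$ | teacher width, student width, input dimension |
| $N,\ h$ | number of clients, heterogeneity |
| $W,\ W^c$ | hidden layers of the teacher and of client $c$'s teacher |
| $Z,\ b$ | shared anchor and its information rate |
| $R,\ H,\ \kappa$ | risk, drift, contraction factor |

### 3.1 The Anchoring Mechanism

Fix a non-affine, 1-Lipschitz activation $\sigma$, such as ReLU. For $x\sim\mathcal N(0,I_d)$ write $\sigma_u(x)=\sigma(\langle u,x\rangle)$. A network $\theta=(a,U)\in\mathbb R^m\times\mathbb R^{m\times d}$ computes $f_\theta=\sum_j a_j\sigma_{u_j}$.

The teacher is $f_W=\sum_{i=1}^n\sigma_{w_i}$, where $W$ has independent $\mathcal N(0,1/d)$ entries. The labels of client $c$ are generated by $f_{W^c}$, where
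$$W^c=W+\sqrt h\,G^c$$
and the $G^c$ are independent copies of $W$.

A **protocol** has three steps.

1. All clients receive an **anchor** $Z$. Its conditional law given $W$ depends only on $[W]$, and $(G^c)_c$ is independent of $(W,Z)$.
2. Client $c$ computes $\theta^c=(a^c,U^c)$ from $[W^c]$, $Z$ and an independent private seed, by any measurable rule.
3. The server forms $\bar\theta=(\bar a,\bar U)=N^{-1}\sum_c\theta^c$.

A client that knows $[W^c]$ can simulate its own data. Step 2 therefore covers every auxiliary head, regularizer, optimizer and number of local epochs. This knowledge strengthens our lower bounds, but it is an idealization in our upper bounds.

Let $\Pi$ be the orthogonal projection in $L^2(\mathcal N(0,I_d))$ that removes polynomials of degree at most two. Put $\chi=\|\Pi\sigma_e\|^2$ for a unit vector $e$. This is positive because $\sigma$ is Lipschitz and non-affine. Define
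$$R(\theta)=\frac{\|\Pi(f_\theta-f_W)\|^2}{n\chi},\qquad H=\frac1{nN}\sum_c\mathbb E\|U^c-\bar U\|_F^2 .$$
The zero network has expected risk $1+o(1)$. The ordinary squared error is at least $n\chi R(\theta)$.

A protocol is **faithful** if each $U^c$ contains the $n$ units of $W^c$ in distinct rows and is zero elsewhere. In that case
$$H=1+h-\mathbb E\|\bar U\|_F^2/n. \tag{1}$$
As $n,N\to\infty$, independent random orderings give $H=1+h-o(1)$, while a common ordering gives $H=h-o(1)$. We define the **contraction factor** as $\kappa=H/(1+h)$.

### 3.2 Three Working Modes

In **pure CL**, the output depends only on cloud data and a seed. In the first round of **pure FL**, $Z$ is a random initialization or another shared seed, so $I(Z;W)=0$.

In the **hybrid** mode, $Z$ also contains cloud information. This includes blending a cloud update into the average with a weight determined by $Z$, since each client can do the blending itself. A later round with previously unseen clients is also covered, by including the broadcast model in $Z$.

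### 3.3 Theoretical Guarantees

#### 3.3.1 Common Assumptions

All limits are as $n\to\infty$. The student width $m$ is finite but otherwise unrestricted.

**Assumption 1 (Scaling).** $d\ge n$, $N\to\infty$, and $0<h\le h_{\max}$ for a constant $h_{\max}$.

**Assumption 2 (Heterogeneity).** $h\log n\to\infty$.

**Assumption 3 (Norm Budget).** $N^{-1}\sum_c\mathbb E(|a^c|^2+\|U^c\|_F^2)\le\Lambda n$, where $\Lambda\ge1$, $\log\Lambda=o(h\log n)$ and $\Lambda^2=o(N)$.

Any constant $\Lambda$ is allowed. Some budget is necessary, because clients could otherwise occupy disjoint rows and scale them up, turning the average into an ensemble.

For a constant $b\ge0$, the anchor has **rate at most $b$** if $I(Z;W)\le(b+o(1))hn\log n$.

#### 3.3.2 Limits of Every Local Objective

**Theorem 1 (Risk Lower Bound).** *Under Assumptions 1–3, consider a protocol whose anchor has rate at most $b$. Every random network $(a,U)$ of width $m$ with $\mathbb E|a|^2\le\Lambda n$, even one chosen with knowledge of $W$, satisfies*
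$$\mathbb E R(a,U)\ \ge\ 1-b-\frac{40}{\chi}\sqrt{\frac{\Lambda\,\mathbb E\|U-\bar U\|_F^2}{n}}-o(1).$$
*In particular,*
$$\mathbb E R(\bar\theta)\ge1-b-o(1),\qquad \frac1N\sum_c\mathbb E R(\theta^c)\ge1-b-\frac{40}\chi\sqrt{\Lambda H}-o(1).$$

At $b=0$, the averaged network is no better than zero above degree two. The last inequality explains why stronger regularization does not help: for constant $\Lambda$, forcing $H\to0$ makes the local networks equally poor.

**Theorem 2 (Drift Lower Bound).** *Under Assumptions 1–2, every faithful protocol whose anchor has rate at most $b$ satisfies*
$$\kappa\ge1-\frac{\min(b,1)}{1+h}-o(1).$$

#### 3.3.3 Optimal Anchoring

**Theorem 3 (Matching Protocol).** *Under Assumptions 1–2, for each $b\ge0$ there is a faithful protocol with $m=n$ and $\Lambda=2+h$. Its anchor is computed from $[W]$ and random seeds and has rate at most $b$. It satisfies*
$$\mathbb E R(\bar\theta)=1-\min(b,1)+o(1),\qquad \kappa=1-\frac{\min(b,1)}{1+h}+o(1).$$

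The protocol is a hidden-layer regularizer whose targets come from the cloud. The anchor assigns test vectors $\zeta_j$ to rows. Among all orderings of its units, a client minimizes the number of these rows in which $\langle\zeta_j,u_j\rangle$ falls below a threshold.

**Proposition 4 (Free Alignment).** *Under Assumption 1, if $h\log n\to0$, some faithful protocol of width $O(n\log n)$ has $I(Z;W)=0$ and $\kappa\to0$.*

With an uninformative anchor, the optimal contraction thus passes from $0$ to $1$ at the scale $h\asymp1/\log n$.

#### 3.3.4 Synergy Between CL and FL

**Corollary 5 (Separation of the Modes).** *Under Assumptions 1–2, let the cloud know only $[W^0]$, where*
$$W^0=W+\sqrt{h_0}\,G^0,\qquad h_0=\frac d{3(1+h)\log n},$$
*and $G^0$ is a further independent copy of $W$. For any constant norm budget, every pure CL rule and every one-round pure FL protocol has expected risk at least $1-o(1)$. One hybrid round with $m=n$ and $\Lambda=2+h$ achieves expected risk $o(1)$.*

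Here each cloud unit is asymptotically orthogonal to the corresponding true unit. The cloud is too biased to predict, but it is informative enough to tell clients where to store each feature.

### 3.4 Comparison among Training Modes

The table gives optimal values up to $o(1)$, for a constant budget $\Lambda\ge2+h_{\max}$.

| Mode | Expected risk | Faithful contraction $\kappa$ |
|---|---|---|
| Pure CL, cloud of Corollary 5 | $1$ | not applicable |
| Pure FL, one round | $1$ | $1$ |
| Hybrid, best anchor of rate $b\le1$ | $1-b$ | $1-b/(1+h)$ |
| Hybrid, cloud of Corollary 5 | $0$ | $h/(1+h)$ |

## 4 Conclusion

For one averaging round in the Gaussian two-layer model, under Assumptions 1–3, we have shown the following.

1. No local objective anchors a positive fraction of the units without shared information about the teacher.
2. The exact asymptotic price is $h\log n$ nats per unit, whatever the student width or the dimension $d\ge n$.
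3. A heavily biased cloud can supply enough information.

It remains open to treat deep students, the critical window $h\log n=\Theta(1)$, and repeated rounds with the same clients.

## Appendix A: Standard Tools

Let $(X,Y)$ be $\rho$-correlated standard Gaussian vectors, and let $f,g\ge0$. We use the two-function forms of Nelson's and Borell's inequalities [15], [16]:
$$\mathbb E f(X)g(Y)\le\|f\|_p\|g\|_q\quad\text{if }p,q>1,\ (p-1)(q-1)\ge\rho^2, \tag{2}$$
$$\mathbb E f(X)g(Y)\ge\|f\|_p\|g\|_q\quad\text{if }0<p,q<1,\ (1-p)(1-q)\ge\rho^2. \tag{3}$$

Inequality (2) has a known entropic form [17]. For any $T$ jointly distributed with $(X,Y)$,
$$I(T;X)/p+I(T;Y)/q\le I(T;X,Y). \tag{4}$$
To obtain it, condition on $T$ and let $f^p,g^q$ be the densities of the two conditional marginals relative to the Gaussian law. Apply the Donsker–Varadhan inequality to $\log f+\log g$, use (2), and average over $T$.

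Since $d\ge n$, Gaussian concentration gives $\mathbb P(\|W\|>2+t)\le e^{-dt^2/2}$. Hence $\|W\|$ has bounded moments of every fixed order. By Bernstein's inequality and a union bound, the permutation-invariant event
$$\mathcal G=\{\|W\|\le3,\quad |\langle w_i,w_l\rangle-\mathbf 1_{i=l}|\le n^{-1/3}\text{ for all }i,l\}$$
has probability $1-o(1)$.

## Appendix B: The Cost of Naming Units

Let $\mathcal S$ be a finite set of names. A *matching* is a subset of $\mathcal S\times\{1,\dots,n\}$ in which no name and no unit is repeated. A matching $\mu(W,Z)$ is *equivariant* if permuting the rows of $W$ permutes its unit indices accordingly.

**Lemma 6.** *Let $n\ge3$, let $Z$ be an anchor with $I(Z;W)<\infty$, and let $\mu(W,Z)$ be an equivariant matching. Let $Y=W+\sqrt s\,G$, where $s>0$ and $G$ is a copy of $W$ independent of $(W,Z)$. Let $A(Y,Z)$ be any set of name–unit pairs with $\mathbb E|A|\le\ell n$. Then, for $0<\varepsilon<1$,*
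$$(1-\varepsilon)s\log(n/e)\,\mathbb E|\mu\cap A|\le(1+\varepsilon s)I(Z;W)+(1+s)n\log\big(e(1+\ell)\big)+(s+1/\varepsilon)n.$$

*Proof.* Put $\nu=\mu\cap A$, $T=(Z,\nu)$ and $D=\operatorname{Ent}(\nu\mid Z)$, where $\operatorname{Ent}$ denotes Shannon entropy.

Fix a matching $\nu_0$ of size $k$. There are $n(n-1)\cdots(n-k+1)\ge(n/e)^k$ matchings with the same set of names, and $\mu$ contains at most one of them. Given $Z$, the rows of $W$ are exchangeable, so all of these matchings are equally likely to be contained in $\mu$. Thus $\mathbb P(\nu=\nu_0\mid Z)\le(n/e)^{-k}$, and
$$D\ge\log(n/e)\,\mathbb E|\nu|. \tag{5}$$

The set $A$ has at most $\binom{|A|+n}{n}\le(e(1+|A|/n))^n$ subsets of size at most $n$, and $\mu$ has at most $2^n$ subsets. Also $I(Z;Y\mid W)=0$. The chain rule and Jensen's inequality give
$$I(T;W)\le I(Z;W)+D,\qquad I(T;Y)\ge D-n\log\big(e(1+\ell)\big),\qquad I(T;Y\mid W)\le n.$$

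Apply (4) to the standardized pair $(W,Y)$, with $p=1/(1-\varepsilon)$ and $q=(s+1/\varepsilon)/(1+s)$. These exponents satisfy $(p-1)(q-1)=1/(1+s)=\rho^2$. We obtain
$$(1+s)I(T;Y)\le(1+\varepsilon s)I(T;W)+(s+1/\varepsilon)I(T;Y\mid W).$$
Substitute the three estimates. The net coefficient of $D$ is $(1-\varepsilon)s$, and (5) finishes the proof. ∎

We now extract names from a protocol. Merge the client rules into one by letting the private seed choose $c$ uniformly. Let $u_j$ be the rows that this rule outputs on $W+\sqrt h\,G$. Integrating over $G$ and the seed, define
$$u_j^\circ=\mathbb E[u_j\mid W,Z],\qquad e_j=\mathbb E[|u_j|^2\mid W,Z].$$
Both are invariant under permutations of the rows of $W$. The budget and the conditional independence of the clients give
$$\mathbb E\sum_je_j\le\Lambda n,\qquad \mathbb E\|\bar U-U^\circ\|_F^2\le\Lambda n/N. \tag{6}$$

Fix $0<\eta<1$. Call a pair $(j,i)$ **sharp** if $\langle u_j^\circ,w_i\rangle^2\ge\eta e_j>0$. Call unit $i$ **anchored** if
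$$\sum_{j:\,(j,i)\text{ sharp}}e_j\ge\eta.$$
Let $K_\eta$ be the number of anchored units.

**Lemma 7.** *Under Assumptions 1–2, suppose that $\mathbb E\sum_je_j\le\Lambda n$ with $\Lambda\ge1$, that $\log(\Lambda/\eta)=o(h\log n)$, and that the anchor has rate at most $b$. Then $\mathbb EK_\eta\le(b+o(1))n$.*

*Proof.* Fix $\varepsilon\in(0,1/4)$ and set
$$r=\lceil9/\eta\rceil,\qquad\delta=(\varepsilon\eta/16)^{2/\varepsilon},\qquad\gamma=\varepsilon\delta\eta^2/16.$$
Let $\tau_1,\dots,\tau_m$ be uniform on $(0,1)$, independent of each other and of everything else.

**Step 1: name most anchored units.** Set $\mu=\varnothing$ outside $\mathcal G$. On $\mathcal G$ we have $\sum_i\langle u_j^\circ,w_i\rangle^2\le9e_j$, so each row belongs to at most $r$ sharp pairs.

Call row $j$ *sampled* if $\tau_j\le e_j/(\varepsilon\eta)$. Assign each anchored unit to its first sampled sharp row, if it has one. Given $(W,Z)$, the probability that it has none is at most $e^{-1/\varepsilon}\le\varepsilon$.

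Give the units assigned to row $j$ the names $(j,1),(j,2),\dots$, in lexicographic order of their weight vectors. This defines an equivariant matching $\mu(W,Z,\tau)$ with names in $\{1,\dots,m\}\times\{1,\dots,r\}$.

**Step 2: construct a short list.** Let $G_1,G_2,G_3$ be fresh copies of $W$, and realize the client noise as $G=\sqrt{1-\varepsilon}\,G_1+\sqrt\varepsilon\,G_2$. Consider an observer who knows $Z$, $\tau$ and
$$V=W+\sqrt{(1-\varepsilon)h}\,G_1,\qquad V'=W+\sqrt{h/\varepsilon}\,G_3.$$
The client's input is $[V+\sqrt{\varepsilon h}\,G_2]$. By integrating over $G_2$ and the seed, the observer can compute
$$\Sigma_j=\mathbb E[u_ju_j^\top\mid V,Z],\qquad q_{ji}=v_i'^\top\Sigma_jv_i'.$$

Put $B=3\sqrt{1+h/\varepsilon}$. If $\|V'\|>B$, which has probability $o(1)$, set $A=\varnothing$. Otherwise let $A$ contain all pairs $((j,k),i)$ with $k\le r$ and $q_{ji}\ge\gamma\tau_j$. In this case $\sum_iq_{ji}\le B^2\operatorname{tr}\Sigma_j$. Averaging over $\tau$ gives
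$$\mathbb E|A|\le\ell n,\qquad\ell=rB^2\Lambda/\gamma,\qquad\log\ell=o(h\log n).$$
This bound does not involve $m$.

**Step 3: the list contains most of $\mu$.** Condition on $(W,Z,\tau)$, and fix a unit $i$ assigned to row $j$. The variable $\langle u_j,w_i\rangle$ has squared mean at least $\eta e_j$ and second moment at most $4e_j$. Define
$$F(G)=\mathbb P_{\rm seed}\big(\langle u_j,w_i\rangle^2\ge\eta e_j/4\big).$$
The Paley–Zygmund inequality, applied to $|\langle u_j,w_i\rangle|$, gives $\mathbb EF\ge\eta/16$.

Let $S=\{\mathbb E[F\mid G_1]<\delta\}$. The pair $(G,G_1)$ has correlation $\sqrt{1-\varepsilon}$, so (3) applies with $p=q=\varepsilon/2$. If $\mathbb P(S)>\varepsilon$, then $F^{\varepsilon/2}\ge F$ would give
$$\delta>\mathbb E[F\mathbf 1_S]\ge(\eta/16)^{2/\varepsilon}\varepsilon^{2/\varepsilon}=\delta,$$
a contradiction. So with probability at least $1-\varepsilon$,
$$w_i^\top\Sigma_jw_i\ge\delta\eta e_j/4.$$

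The noise $G_3$ is independent of $\Sigma_j$. Hence $(v_i'-w_i)^\top\Sigma_j(v_i'-w_i)$ has mean $he_j/(\varepsilon d)$. Since $\delta\eta=n^{-o(1)}$ and $d\ge n$, Markov's inequality bounds this quantity by $\delta\eta e_j/16$ with probability $1-o(1)$, uniformly in the pair.

When both events hold, the triangle inequality for the seminorm defined by $\Sigma_j$ gives
$$q_{ji}\ge\delta\eta e_j/16\ge\gamma\tau_j,$$
where the last step uses that row $j$ is sampled. Combining this with Step 1,
$$\mathbb E|\mu\cap A|\ge(1-2\varepsilon)\mathbb EK_\eta-o(n).$$

**Step 4: apply Lemma 6.** Let $Y$ be the average of $V$ and $V'$ weighted by their inverse noise variances. Then $Y=W+\sqrt s\,G_4$ for a copy $G_4$ of $W$, where
$$\frac1s=\frac1{(1-\varepsilon)h}+\frac\varepsilon h,\qquad(1-2\varepsilon)h\le s\le h.$$
The Gaussian matrices $G_4$ and $V-V'$ are uncorrelated, hence independent, and the pair is independent of $(W,Z,\tau)$.

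Thus $Z'=(Z,\tau,V-V')$ is an anchor with $I(Z';W)=I(Z;W)$, and $A$ is a function of $(Y,Z')$. Apply Lemma 6 and divide by $h\log n\to\infty$:
$$(1-\varepsilon)(1-2\varepsilon)^2\,\mathbb EK_\eta\le(1+\varepsilon h_{\max})bn+o(n).$$
Let $n\to\infty$ and then $\varepsilon\to0$. ∎

## Appendix C: Proofs of the Lower Bounds

### Proof of Theorem 1

For nonzero $u,w$, let $t(u,w)$ be the cosine of their angle. Normalized Hermite polynomials of degree $k$ in these two directions have inner product $t(u,w)^k$. Also $\operatorname{Var}\sigma_u\le|u|^2$. Cauchy–Schwarz over the degrees $k\ge3$ gives
$$|\langle\Pi\sigma_u,\Pi\sigma_w\rangle|\le|u||w|\,|t(u,w)|^3=|\langle u,w\rangle|\,t(u,w)^2.$$

On $\mathcal G$, for large $n$, we have $\sum_it(u,w_i)^2\le10$, and $\|\Pi\sigma_{w_i}\|^2=\chi+o(1)$ uniformly in $i$. Put $g_T=\sum_{i\in T}\Pi\sigma_{w_i}$. Then, uniformly over sets $T$ of units,
$$\|g_T\|^2=\chi|T|+o(n),\qquad\langle f_W,g_T\rangle=\chi|T|+o(n), \tag{7}$$
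$$|\langle\sigma_u,g_T\rangle|\le10\max_{i\in T}|\langle u,w_i\rangle|\quad\text{for all }u. \tag{8}$$
An empty maximum is read as zero.

Take $\eta=1/(\Lambda^2h\log n)$, which meets the hypothesis of Lemma 7. Let $T$ be the set of units that are not anchored. Using $\|z\|^2\ge2\langle z,g_T\rangle-\|g_T\|^2$ with $z=\Pi(f_W-f_{(a,U)})$, we find on $\mathcal G$ that
$$n\chi R(a,U)\ge\chi(n-K_\eta)-2|\langle f_{(a,U)},g_T\rangle|-o(n). \tag{9}$$

Separating the sharp pairs from the others gives
$$\sum_j\max_{i\in T}\langle u_j^\circ,w_i\rangle^2\le\eta\sum_je_j+\sum_{i\in T}\ \sum_{j:\,(j,i)\text{ sharp}}4e_j\le\eta\sum_je_j+4\eta n.$$
By (6), (8), the bound $|w_i|\le2$ and Cauchy–Schwarz,
$$\mathbb E\,\mathbf 1_{\mathcal G}|\langle f_{(a,U)},g_T\rangle|\le10\sqrt{\Lambda n}\left(\sqrt{\eta(\Lambda+4)n}+2\sqrt{\Lambda n/N}+2\sqrt{\mathbb E\|U-\bar U\|_F^2}\right).$$
The first two terms contribute $o(n)$. Take expectations in (9), use $R\ge0$ outside $\mathcal G$, and apply Lemma 7. This proves the general bound.

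The two special cases follow by taking $(a,U)=\bar\theta$, and $(a,U)=\theta^c$ for a uniformly random $c$. ∎

### Proof of Theorem 2

The hidden layers satisfy (6) with $\Lambda=1+h$. Condition on $(W,Z)$ and work on $\mathcal G$.

Let $p_{ji}$ be the probability that the merged rule puts unit $i$ in row $j$, and let $p_j=\sum_ip_{ji}$. Then $p_j\le1$ and $\sum_jp_{ji}=1$. Write
$$u_j^\circ=\sum_ip_{ji}w_i+z_j,$$
where $z_j$ is the mean noise placed in row $j$.

Let $g_i$ be the rows of $G$. For every fixed unit vector $e$, Cauchy–Schwarz gives
$$\langle e,z_j\rangle^2\le hp_j\,\mathbb E\max_i\langle e,g_i\rangle^2=O(p_j\log n/d).$$
Hence $\max_j|z_j|=o(1)$ and $\sum_j|z_j|^2=o(n)$. By the near-orthonormality in $\mathcal G$,
$$\langle u_j^\circ,w_i\rangle=p_{ji}+o(1),\qquad\|U^\circ\|_F^2\le\sum_{j,i}p_{ji}^2+o(n)\le\sum_i\max_jp_{ji}+o(n).$$

There is a constant $C\ge1$ with $e_j\le\mathbb E_G\max_i|w_i+\sqrt h\,g_i|^2\le C$. Fix $\varepsilon\in(0,1)$ and put $\eta=\varepsilon^2/(4C)$.

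If $p_{ji}\ge\varepsilon$ and $n$ is large, then $\langle u_j^\circ,w_i\rangle^2\ge\varepsilon^2/2$ and $e_j\ge|u_j^\circ|^2\ge\varepsilon^2/4$. So $(j,i)$ is sharp and $i$ is anchored. Therefore
$$\|U^\circ\|_F^2\le K_\eta+\varepsilon n+o(n).$$

The complement of $\mathcal G$ contributes $o(n)$ in expectation, since $\|U^\circ\|_F^2\le\|W\|_F^2+hn$. Lemma 7, the bound $K_\eta\le n$ and (6) now give
$$\mathbb E\|\bar U\|_F^2\le(\min(b,1)+\varepsilon+o(1))n.$$
Let $\varepsilon\to0$ and use (1). ∎

## Appendix D: Proofs of the Upper Bounds

Let $Q$ be the standard Gaussian tail function. Put $\omega=(h\log n)^{1/4}$ and define $t$ by $Q(t)=1/(\omega n)$. Then $t^2\le2\log(\omega n)$.

We use two standard estimates. First, $Q(x)\asymp e^{-x^2/2}/x$ for $x\ge1$. Second, for $x=O(\sqrt{\log n})$, multiplying $x$ by $1+O(n^{-1/3})$ multiplies $Q(x)$ by $1+o(1)$.

**The local rule.** Suppose that the anchor specifies test vectors $\zeta_1,\dots,\zeta_{k'}$, where $k'\le k\le n$ and $k$ is deterministic. Client $c$ forms a bipartite graph that joins row $j\le k'$ to unit $i$ when
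$$\langle\zeta_j,w_i^c\rangle\ge\sqrt{1+h}\;t. \tag{10}$$
It places units according to a maximum matching and fills the rest of its $n$ rows with the remaining units, breaking ties lexicographically. It sets $a_j=\mathbf 1_{j\le k'}$. This rule is faithful and has budget $\Lambda=2+h$.

For the analysis, the test vectors have distinct *owners* $i(1),\dots,i(k')$ among the units. Row $j$ is *clean* for a client if $(j,i(j))$ is an isolated edge of that client's graph.

**Lemma 8.** *Under Assumption 1, if each client has at least $k-o(n)$ clean rows in expectation, then*
$$\mathbb E\|\bar U\|_F^2\ge k-o(n),\qquad\mathbb ER(\bar\theta)\le1-k/n+o(1).$$

*Proof.* Write $U^c=P^cW^c$, where $P^c$ is a permutation matrix. Let $D=\operatorname{diag}(a)$, and let $P^*$ have ones at the positions $(j,i(j))$ and zeros elsewhere.

Every maximum matching contains every isolated edge. Hence $DP^c-P^*$ has $L_c\le2n$ nonzero entries, with $\mathbb EL_c=o(n)$. These entries are $\pm1$, and there are at most two in each column. With $\bar G=N^{-1}\sum_cG^c$, put
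$$\mathcal E=D\bar U-P^*W=\frac1N\sum_c(DP^c-P^*)W^c+\sqrt h\,P^*\bar G.$$
Both $\|\mathcal E\|_F$ and $\sup_{\|z\|_\infty\le1}|\mathcal E^\top z|$ are at most
$$X=\frac1N\sum_c\sqrt{2L_c}\,\|W^c\|+\sqrt{hn}\,\|\bar G\|.$$
We have $\mathbb EL_c^2=o(n^2)$, $\mathbb E\|W^c\|^4=O(1)$ and $\mathbb E\|\bar G\|^2=O(1/N)$. Therefore $\mathbb EX^2=o(n)$. Since $\mathbb Ek'\ge k-o(n)$, we also have $\mathbb E\|P^*W\|_F^2\ge k-o(n)$. This proves the first claim.

For the second, put $\phi=\sum_{j\le k'}(\sigma_{\bar u_j}-\sigma_{w_{i(j)}})$. The Gaussian Poincaré inequality gives
$$\|\Pi\phi\|^2\le\mathbb E_x|\nabla\phi|^2\le2X^2+2\|W\|^2\sum_{j\le k'}\mathbb E_x\big(\sigma'(\langle\bar u_j,x\rangle)-\sigma'(\langle w_{i(j)},x\rangle)\big)^2.$$

The map $u\mapsto\sigma'(\langle u,\cdot\rangle)\in L^2$ is uniformly continuous on $1/2\le|u|\le2$, with a modulus independent of $d$. To see this, approximate $\sigma'$ by a Lipschitz function in $L^2(\mathcal N(0,4))$. The density of $\mathcal N(0,|u|^2)$ is at most four times that of $\mathcal N(0,4)$.

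Since $\mathbb E\|\mathcal E\|_F^2=o(n)$, the last sum is $o(n)$ in probability. It is also at most $4n$. Hence $\mathbb E\|\Pi\phi\|^2=o(n)$.

Finally, $\Pi(f_{\bar\theta}-f_W)=\Pi\phi-g_T$, where $T$ is the set of units that own no test vector. Use (7) on $\mathcal G$, and the Poincaré bound $\|g_T\|^2\le n\|W\|^2$ outside it. This gives $\mathbb E\|g_T\|^2\le\chi(n-k)+o(n)$, and the claim follows. ∎

### Proof of Theorem 3

Put $k=\lfloor\min(b,1)n\rfloor$. If $b=0$, use no test vectors. Otherwise set
$$t'=\sqrt{1+h}\;t+\omega\sqrt h,\qquad M=\lceil\omega/Q(t')\rceil.$$
The shared seed is a codebook $y_1,\dots,y_M$ of independent $\mathcal N(0,I_d)$ vectors.

The cloud selects $k$ units uniformly at random. For each selected $i$, it finds the first index $J_i$ with $\langle y_{J_i},w_i\rangle\ge t'$, if there is one. It sends the *set* of these indices. The corresponding codewords, in increasing order of index, are the test vectors. The owner of a codeword is the first selected unit that chose it.

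**Information.** We have
$$\frac{t'^2-t^2}{2}=\frac{ht^2}2+\omega\sqrt{h(1+h)}\;t+\frac{\omega^2h}2\le(1+o(1))h\log n.$$
The tail estimate therefore gives $\log(M/n)\le(1+o(1))h\log n$. The codebook is independent of $W$, and there are at most $(eM/k)^k$ possible messages. Thus
$$I(Z;W)\le k\log(eM/k)\le(b+o(1))hn\log n.$$

**Clean rows.** Since $M=n^{O(1)}$, all codewords satisfy $\big||y_j|^2/d-1\big|\le n^{-1/3}$ with probability $1-o(1)$. Fix a client and a selected unit $i$. Apart from atypical norms, there are three ways to fail.

1. The index $J_i$ does not exist. This has probability at most $e^{-(1+o(1))\omega}$.
2. The pair $(y_{J_i},w_i^c)$ fails (10). This has probability at most $Q((1-o(1))\omega)$, because the client noise is independent of the codeword.
3. For some $l\ne i$, the pair $(y_{J_i},w_l^c)$ or the pair $(y_{J_l},w_i^c)$ is defined and passes (10). In each pair, the unit is independent of the codebook and the index. So each pair passes with probability at most $(1+o(1))/(\omega n)$, for a total of $O(1/\omega)$.

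If none of these occurs, then $i$ is the only unit that chose its codeword, and its row is clean. Lemma 8 and (1) give the upper bounds on risk and contraction. Theorems 1 and 2 give the reverse inequalities. ∎

### Proof of Corollary 5

The pure FL claim is Theorem 1 with $b=0$.

For pure CL, let $Z$ consist of $[W^0]$ and the cloud's seed. Then
$$I(Z;W)\le\frac{nd}2\log(1+1/h_0)\le\frac32(1+h_{\max})\,n\log n.$$
A CL rule is a protocol in which all clients ignore their data and output the same function of $Z$. We may therefore apply Theorem 1 with any constant client heterogeneity $h'$. It gives expected risk at least $1-3(1+h_{\max})/(2h')-o(1)$. Let $h'\to\infty$ after $n\to\infty$.

For the hybrid protocol, use the vectors $y_i=\sqrt{d/(1+h_0)}\,w_i^0$ as test vectors, sorted lexicographically, where $y_i$ has owner $i$. Each $y_i$ is standard Gaussian and independent of $w_l^c$ for $l\ne i$. False edges are therefore bounded as in the preceding proof.

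Since $h_0\to\infty$,
$$\langle y_i,w_i^c\rangle=(1+o_{\mathbb P}(1))\sqrt{3(1+h)\log n}+O_{\mathbb P}(1).$$
With probability $1-o(1)$ this exceeds the threshold in (10), which is at most $(1+o(1))\sqrt{2(1+h)\log n}$. Apply Lemma 8 with $k=n$. ∎

### Proof of Proposition 4

Here take $\omega=\sqrt{\log n}$ instead, and again let $Q(t)=1/(\omega n)$. Share $\lceil\omega^2n\rceil$ independent standard Gaussian codewords. Let $J(w)$ be the first index with $\langle y_j,w\rangle\ge t|w|$, as in min-wise hashing [18].

A client puts unit $w$ in row $J(w)$ if this index exists and none of its other units has the same index. It puts the remaining units in $n$ spare rows. By the arguments for failures 1 and 3 above, a given unit needs a spare row with probability $o(1)$.

With probability $1-o(1)$, the cosine $\rho$ of $w_i$ and $w_i^c$ is $1-O(h)$. Given these two vectors, their normalized scores against a codeword are $X$ and $X'=\rho X+\sqrt{1-\rho^2}\,\Gamma$, where $X,\Gamma$ are independent standard normals.

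Given $X\ge t$, the density of $X-t$ is at most $2t$. The event $X'<t$ requires
$$\rho(X-t)<(1-\rho)t+\sqrt{1-\rho^2}\,|\Gamma|.$$
Hence $\mathbb P(X'<t\mid X\ge t)=O(ht^2+\sqrt h\,t)=o(1)$, and the same holds with $X$ and $X'$ exchanged. The first codeword that passes either test thus passes both with probability $1-o(1)$.

Let $U^*$ be the output of the same rule on $W$. All but $o(n)$ units, in expectation, occupy the same row in $U^c$ and $U^*$. The norms of the units have bounded fourth moments, so
$$\mathbb E\|U^c-U^*\|_F^2\le hn+o(n)=o(n).$$
The mean $\bar U$ minimizes the sum of squared distances to the $U^c$. Therefore $H\to0$, and so $\kappa\to0$. ∎
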